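# Dynamic Privacy Budget Allocation Cannot Be Replaced by Better Privacy Accounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Gradient Descent (PGD) is usually charged for every gradient it computes, although only the final model is released. Under the Polyak-Łojasiewicz (PL) condition, Hong, Wang and Zhou showed that decaying noise removes a factor $\ln N$ from the utility bound of uniform noise, where $N$ is the sample size. They compare two upper bounds that both rest on composition, and for strongly convex losses the factor disappears when the last iterate is accounted for exactly. We prove that under the PL condition the factor is real. We first give one explicit loss on which every private run with constant step size and constant noise pays it. We then show that in dimension $D$, with exact accounting, the worst-case advantage of dynamic allocation is of order $\min\{\ln N,e^{\Theta(D)}\}$. The reason is that the last iterate can leak as much as the whole trajectory for exponentially many steps, even when the loss has a unique minimizer and a condition number arbitrarily close to one. A time-uniform privacy bound shows that the exponential dependence is the worst possible.

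## 1 Introduction

Private Gradient Descent [1, 6] protects training data by adding Gaussian noise to each gradient. A fixed privacy budget must be divided among the iterations, and experiments favor spending more of it near the end [18, 24]. Hong, Wang and Zhou [16] explained this under the PL condition. The influence of a step's noise on the final loss decays geometrically with its age. A schedule matched to that decay has excess risk $O(\alpha)$, where $\alpha\asymp D/(N^2R)$ and $R$ is the budget. Their bound for uniform noise is $O(\alpha\ln(1/\alpha))$.

The logarithm arises because composition charges for all $\Theta(\ln(1/\alpha))$ steps needed to converge. If the final model has forgotten the early noise, one may expect that it has also forgotten the early uses of the data. For strongly convex losses this is true, and uniform noise already achieves $O(\alpha)$ [7, 12]. This raises two questions: 1) *Does the PL condition make PGD forget its data as it forgets its noise?* 2) *How much is dynamic allocation worth when privacy is accounted for exactly?*

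We answer both. 1) We give an explicit PL loss on which dynamic allocation beats every uniform schedule by a factor of order $\ln(1/\alpha)$. This holds even if the constant step size, the noise, the horizon and the accountant are all tailored to that loss. 2) For every condition number $\kappa>1$, we show that composition is tight for the last iterate, including its constant, for up to $e^{cD}$ steps. We also show that long runs never cost more than $e^{CD}$ steps of composition. 3) We deduce that the worst-case advantage of dynamic allocation is of order $\min\{\ln(1/\alpha),e^{\Theta(D)}\}$. It is therefore fully present once $D\gtrsim\ln\ln(1/\alpha)$. In that regime the uniform-schedule bound of [16] is optimal, including its dependence on $\kappa$.

## 2 Related Work

**Dynamic Policies and Utility Bounds.** Wang et al. [22] analyzed uniform noise under the PL condition, and [16] improved their bound. Menart et al. [19] studied variance reduction and adaptive noise under the more general Kurdyka-Łojasiewicz condition. These analyses use composition. The lower bounds they compare with come from convex losses [6] and do not distinguish between schedules. Bombari et al. [8] compare schedules for one-pass linear regression.

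**Privacy of the Last Iterate.** Amplification by iteration [14] yields a privacy cost that stops growing with the horizon for strongly convex losses [7, 12, 23] and for convex losses on bounded domains [2]. For non-convex losses, [4, 11] obtain convergent bounds from the diameter of the domain. Our upper bound needs no projection and is proportional to the squared sensitivity.

**Tightness of Composition.** Linear losses make full-batch composition tight, but they have no minimizer. The closest constructions to ours are those of Annamalai [3] and Steinke, Nasr et al. [20], from whom we take the idea of storing evidence in the iterate. The first uses a discontinuous gradient field. The second uses a large gain and one coordinate per step. Neither gives a smooth PL loss, on which noiseless descent erases the initial state at a linear rate. Our losses are of this kind and use $O(\ln T)$ coordinates for $T$ steps.

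**Table 1.** Normalized excess risk divided by $\alpha$, for fixed $\kappa>1$ and $R$.

| Losses | Schedule | Accounting | Bound |
|---|---|---|---|
| PL [22] | uniform | composition | $O(\ln^2N)$ |
| PL [16] | uniform | composition | $O(\ln(1/\alpha))$ |
| PL [16] | dynamic | composition | $O(1)$ |
| Strongly convex [7, 12] | uniform | last iterate | $O(1)$ |
| One explicit PL loss (Theorem 4.1) | uniform | exact for that loss | $\Omega(\ln(1/\alpha))$ |
| PL (Theorem 4.5) | uniform | exact for the class | $\Theta(\min\{\ln(1/\alpha),e^{\Theta(D)}\})$ |

## 3 Private Gradient Descent

**Notations.** A *problem* is a sample loss $f(\theta;x)$ on $\mathbb R^D$ together with an initial point $\theta_0$. For a dataset $d$ of $N$ samples, $f_d$ is the average loss. Adjacent datasets differ in one sample. PGD computes

$$\theta_t=\theta_{t-1}-\eta\big(\nabla f_d(\theta_{t-1})+\sigma_tG\nu_t/N\big),\qquad \nu_t\sim\mathcal N(0,I),\quad t=1,\dots,T,$$

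and releases only $\theta_T$. A schedule is *uniform* if $\sigma_t\equiv\sigma$. The expected excess risk is $\mathrm{EER}=\mathbb Ef_d(\theta_T)-\min f_d$. As in [16], we take $\eta=1/M$, except in Theorem 4.1.

**Assumptions.** Let $\mathcal P$ be the class of problems with the following properties.

- **(A1)** $\|\nabla f(\theta;x)-\nabla f(\theta;x')\|\le G$ for all $\theta,x,x'$.
- **(A2)** Every $f_d$ is $M$-smooth (its gradient is $M$-Lipschitz), has a unique minimizer, and satisfies the PL condition $\|\nabla f_d\|^2\ge2\mu(f_d-\min f_d)$.
- **(A3)** $f_d(\theta_0)-\min f_d\le\Delta:=G^2/\mu$ for every $d$.

Conditions (A1) and (A3) replace the $G$-Lipschitz assumption of [16], which no non-constant PL function satisfies on all of $\mathbb R^D$. The two results of [16] quoted below use that assumption only to bound sensitivity. Set

$$\kappa=\frac M\mu,\qquad\gamma=1-\frac1\kappa,\qquad\alpha=\frac{DG^2}{2RMN^2\Delta}=\frac{D}{2\kappa RN^2}.$$

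We fix $\kappa>1$ and $R>0$. Positive constants $c,C$ may depend on these two numbers and may change between occurrences.

**Definition 3.1.** An algorithm is $\rho$-zCDP [9] if the Rényi divergence of order $a$ between its outputs on adjacent datasets is at most $\rho a$ for every $a>1$. A schedule is *admissible* if $\theta_T$ is $\frac R2$-zCDP for every problem in $\mathcal P$.

By Theorems 3.1 and 4.1 of [16], a schedule with $\sum_t\sigma_t^{-2}\le R$ is admissible, and every schedule satisfies

$$\mathrm{EER}/\Delta\le\gamma^T+\alpha R\sum_{t=1}^T\gamma^{T-t}\sigma_t^2.\tag{1}$$

Their dynamic schedule has $\sigma_t^2\propto\gamma^{t/2}$ and $\sum_t\sigma_t^{-2}=R$. It makes the right side at most $\gamma^T+4\kappa^2\alpha$.

## 4 Dynamic and Uniform Policies under Exact Accounting

Full proofs are in Appendix B.

### 4.1 A Loss That Separates the Two Schedules

Write $\theta=(u,y)\in\mathbb R\times\mathbb R^{D-1}$ and $\ell=\ln(1/\alpha)$. Fix a smooth non-increasing $\chi$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For samples $x\in[0,1]$, define

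$$f(\theta;x)=\sqrt{M\mu}\,\Big(\frac{\|\theta\|^2}2-Z(\theta)\Big)-Gxu,\qquad Z(\theta)=\Big(1-\frac1\ell\Big)\,\chi\Big(\varepsilon\ln\frac{|u|}{\|y\|}\Big)\frac{u^2}2,\tag{2}$$

with $Z=0$ when $u=0$ or $y=0$. Here $\varepsilon>0$ is small and depends only on $\kappa$. Take $\theta_0=0$.

**Theorem 4.1.** *Let $\ell\ge C$ and $D\ge C\ell^3$. Then problem (2) lies in $\mathcal P$. For every $\eta\in(0,1/M]$, $\sigma$ and $T$ such that uniform PGD is $\frac R2$-zCDP on this problem, some dataset has*

$$\mathrm{EER}\ge c\,\alpha\ln(1/\alpha)\,\Delta .$$

On the same problem, the dynamic schedule with $T=\lceil\kappa\ell\rceil$ has $\mathrm{EER}\le5\kappa^2\alpha\Delta$ for every dataset.

*Sketch of proof.* The loss is almost flat in $u$ inside a thin cone $|u|\le c\|y\|$. The PL condition permits this because the gradient in $y$ is large there. Gaussian noise keeps the iterate inside the cone, so $u$ accumulates the effect of one sample for the whole time needed to converge.

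### 4.2 Influence of Early Steps on Privacy

The next three theorems determine how much uniform noise is needed on the whole class. The condition $D\sigma^2\le N^2$ says that the gradient noise has root mean square norm at most $G$. Without it, the worst-case excess risk is already $\Omega(\Delta)$.

**Theorem 4.2 (Composition is tight).** *For every $\epsilon\in(0,1)$ there is $C=C(\kappa,R,\epsilon)$ with the following properties whenever $T\ge C$, $D\ge C\ln T$ and $D\sigma^2\le N^2$.*

1. *If $\sigma^2\le T/R$, there are a problem in $\mathcal P$, adjacent datasets $d,d'$ and a statistic $S(\theta_T)$ whose distribution function is uniformly within $\epsilon$ of that of $\mathcal N(0,1)$ on $d$, and of that of $\mathcal N(\sqrt R,1)$ on $d'$.*
2. *If the uniform schedule $(\sigma,T)$ is admissible, then $\sigma^2\ge(1-\epsilon)T/R$.*

When $\sigma^2=T/R$, even the full trajectory distinguishes adjacent datasets no better than one sample distinguishes these two Gaussians [13].

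*Sketch of proof.* Noise keeps the iterate far from the minimizer, where a block of coordinates can follow a non-convex potential without violating the PL condition. We use that block to add up noisy gradients and store the sum on an exponentially long curve. This requires a periodic program, and noiseless descent cannot cycle. We therefore build a clock that is driven by the privacy noise itself.

**Theorem 4.3 (All horizons).** *Every admissible uniform schedule with $D\sigma^2\le N^2$ has $\sigma^2\ge c\min\{T,e^{cD}\}$.*

**Theorem 4.4 (Time-uniform privacy).** *There is $C=C(\kappa)$ such that, if $\sigma\ge1$ and $T\ge2+2\kappa\ln(2\kappa N^2)$, uniform PGD is $(e^{CD}/\sigma^2)$-zCDP on every problem in $\mathcal P$.*

### 4.3 Optimal Utility

Let $\mathcal E_{\rm dyn}$ be the infimum, over admissible schedules of any length, of the supremum of $\mathrm{EER}/\Delta$ over problems in $\mathcal P$ and datasets. Define $\mathcal E_{\rm uni}$ in the same way with uniform schedules.

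**Theorem 4.5.** *For $\alpha\le c$,*

$$\frac{\kappa\alpha}{1+2\kappa\alpha}\le\mathcal E_{\rm dyn}\le4\kappa^2\alpha,$$

$$c\,\alpha\min\{\ln(1/\alpha),e^{cD}\}\le\mathcal E_{\rm uni}\le C\alpha\min\{\ln(1/\alpha),e^{CD}\}.$$

*If also $\kappa\ge2$ and $D\ge C\ln\ln(1/\alpha)$, then $\mathcal E_{\rm uni}=\Theta(\kappa^2\alpha\ln(1/\alpha))$ with absolute constants.*

### 4.4 Discussion

**Sample efficiency.** In fixed dimension, the logarithmic advantage reported in [16] is an artifact of composition, and Theorem 4.4 removes it. Once the dimension exceeds a multiple of $\ln\ln N$, no privacy analysis valid on $\mathcal P$ can remove it.

**Scope.** Our lower bounds concern full-batch PGD with a constant step size. A decaying step size is another dynamic policy and is not covered. The losses in Theorems 4.2 and 4.3 depend on $\sigma$ and $T$, while the loss in Theorem 4.1 does not. For $T>e^{cD}$, Theorem 4.3 uses events whose probability may be as small as $e^{-CD}$, so in that range we claim it only for zCDP.

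## 5 Conclusion

Under the PL condition, the excess risk of PGD forgets a step after about $\kappa$ iterations, while the released model can retain evidence from it for $e^{\Theta(D)}$ iterations. Dynamic allocation exploits this difference, and better accounting cannot replace it. We have not determined the best constant in the exponent or the corresponding law for momentum methods.

## A Preliminaries

### A.1 Privacy and normalization

We use four standard facts. The standard normal distribution function is denoted by $\Phi$.

- **(F1)** For $\nu\sim\mathcal N(0,I_n)$, the law of $\|m+\nu\|$ is stochastically increasing in $\|m\|$. Also $\mathbb P(\|\nu\|<\sqrt n/2)\le e^{-n/4}$ and $\mathbb P(\|\nu\|>2\sqrt n)\le e^{-n/2}$.
- **(F2)** $\rho$-zCDP implies $\mathrm{KL}\le\rho$ and $\chi^2$-divergence at most $e^{2\rho}-1$. If an event has probabilities $p,p'$ under two laws, their Rényi divergence of order $a$ is at least $\ln(p/p')+(\ln p)/(a-1)$.
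- **(F3)** If $|\Phi^{-1}(p)-\Phi^{-1}(p')|\le m$ for every event and all adjacent datasets, the algorithm is $\frac{m^2}2$-zCDP [13].
- **(F4)** A smooth PL function with unique minimizer $\theta^*$ satisfies $f(\theta)-\min f\ge\frac\mu2\|\theta-\theta^*\|^2$ [17].

For a uniform schedule with $\eta=1/M$, *normalized units* measure $\theta$ in units of $s=\sigma G/(MN)$ and the loss in units of $Ms^2$. Changing the sign of the noise, we then have

$$\theta_t=\theta_{t-1}-\nabla f_d(\theta_{t-1})+\nu_t,\qquad M=1,\quad\mu=1/\kappa,\quad G=N/\sigma,\quad\Delta=\kappa N^2/\sigma^2.$$

Given a function $H$, a unit vector $e$ and $\lambda\ge0$, put

$$f_\lambda(\theta)=\tfrac12\|\theta\|^2-H(\theta)-\lambda\langle e,\theta\rangle .$$

PGD on $f_\lambda$ is the chain $\theta_t=\nabla H(\theta_{t-1})+\lambda e+\nu_t$. If $H$ is convex and $2$-smooth, then $f_\lambda$ is $1$-smooth. We identify $\mathbb R^2$ with $\mathbb C$.

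### A.2 Auxiliary lemmas

**Lemma A.1.** *Let $f=\frac12\|\theta-\theta^*\|^2-Z$, where $Z\ge0$ is $C^1$, $Z(\theta^*)=0$ and $\|\nabla Z(\theta)\|\le\varepsilon\|\theta-\theta^*\|$ with $\varepsilon<1$. Then $\frac{1-\varepsilon}2\|\theta-\theta^*\|^2\le f\le\frac12\|\theta-\theta^*\|^2$, and $f$ is PL with constant $(1-\varepsilon)^2$.*

*Proof.* Integration along a ray gives $Z\le\frac\varepsilon2\|\theta-\theta^*\|^2$. Also $\|\nabla f\|\ge(1-\varepsilon)\|\theta-\theta^*\|$. ∎

**Lemma A.2 (Embedding in a PL loss).** *Let $H_*$ be convex, $\Lambda$-Lipschitz and $\frac74$-smooth on $\mathbb R^k$, and let $e\in\mathbb R^k$ be a unit vector. For every integer $r\ge C(\kappa)\Lambda$, where $C(\kappa)\ge2000$, there is $H(w,y)$ on $\mathbb R^k\times\mathbb R^{4r^2}$ with $\|\nabla H\|\le r$ such that:*

1. *For every $\lambda\ge0$, $f_\lambda$ satisfies (A2) in normalized units, and $f_\lambda(\theta)-\min f_\lambda\le\frac12\|\theta-(\Lambda+\lambda)e\|^2$.*
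2. *$\nabla_wH(w,y)=\nabla H_*(w)$ whenever $\|w\|\le r\le\|y\|$.*

*Proof.* Choose $\varepsilon\le1/50$ with $(1-3\varepsilon)^2\ge1/\kappa$, and take $C(\kappa)=40/\varepsilon$. The function $U(w)=H_*(w)-H_*(0)-\Lambda\langle e,w\rangle$ is convex, $2\Lambda$-Lipschitz and non-increasing along $e$. Define

$$Y=U(w)+\varepsilon r\big(\sqrt{r^2+\|y\|^2}-1.2r\big),\qquad H=\Lambda\langle e,w\rangle+J(Y),$$

where $J(0)=0$ and $J'(v)=\min\{1,\max\{0,10v/(\varepsilon r^2)\}\}$.

The function $Y$ is convex, $\frac74$-smooth and $1.05\varepsilon r$-Lipschitz. Hence $H$ is convex, $\|\nabla H\|\le r$, and $H$ is smooth with constant $\frac74+10(1.05)^2\varepsilon\le2$. If $\|w\|\le r\le\|y\|$, then $Y\ge(0.21-0.05)\varepsilon r^2$, so $J'(Y)=1$. This proves part 2.

Let $\theta^*=(\Lambda+\lambda)e$. Up to a constant, $f_\lambda=\frac12\|\theta-\theta^*\|^2-J(Y)$. If $\|\theta-\theta^*\|\le r/2$, then

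$$U(w)\le U(w-(\Lambda+\lambda)e)\le\Lambda r\le\varepsilon r^2/40,$$

while the other term of $Y$ is at most $-0.08\varepsilon r^2$. So $J(Y)$ vanishes on this ball. Outside it, $\|\nabla(J\circ Y)\|\le1.05\varepsilon r\le3\varepsilon\|\theta-\theta^*\|$. Lemma A.1 gives part 1. ∎

**Lemma A.3 (Switching).** *Let $H_j(z,w)=\langle h_j,z\rangle+F_j(w)$ for finitely many $j$, with each $F_j$ convex and $\frac32$-smooth. Suppose that on a set $S_j$ we have $\|\nabla H_j\|\le\Lambda$ and, for every $k$,*

$$H_j-H_k\ge\tfrac27|h_j-h_k|^2+2\|\nabla F_j-\nabla F_k\|^2.\tag{3}$$

*Then some convex, $\Lambda$-Lipschitz, $\frac74$-smooth $H_*$ satisfies $\nabla H_*=\nabla H_j$ on $S_j$ for all $j$.*

*Proof.* Take $p=(z,w)\in S_j$ and $p'=(z',w')\in S_k$. Smoothness and convexity of $F_k$ give

$$H_k(p)-H_k(p')-\langle\nabla H_k(p'),p-p'\rangle\ge\tfrac13\|\nabla F_k(w)-\nabla F_k(w')\|^2.$$

Add (3) and use $2a^2+b^2/3\ge\frac27(a+b)^2$ to obtain

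$$H_j(p)-H_k(p')-\langle\nabla H_k(p'),p-p'\rangle\ge\tfrac27\|\nabla H_j(p)-\nabla H_k(p')\|^2.$$

This is the convex interpolation condition of [5, 21]. We recall the duality argument. Set

$$\Psi(g)=\sup_{j,\ p\in S_j}\big\{\langle p,g\rangle-H_j(p)+\tfrac27\|g-\nabla H_j(p)\|^2\big\}$$

for $\|g\|\le\Lambda$, and $\Psi=+\infty$ elsewhere. This function is closed and $\frac47$-strongly convex. For $p'\in S_k$ we have $\Psi(g)\ge\langle p',g\rangle-H_k(p')$, with equality at $g=\nabla H_k(p')$ by the interpolation condition. The convex conjugate of $\Psi$ therefore has all the required properties. ∎

The next lemma builds the clock. As in thermal ratchets [10], the motion comes from a variance that depends on position. Here the injected noise is constant, and the variation is produced by the finite step size.

**Lemma A.4 (Clock).** *For every integer $P\ge P_0$, where $P_0$ is absolute, there are $c_P,C_P>0$ with the following property. For each multiple $n\ge C_P$ of $P$, there are functions $C_j(z,x)=\langle h_j,z\rangle+B_j(x)$ on $\mathbb C\times\mathbb R^n$ and Borel sets $\mathcal C_j$, indexed modulo $P$, and a nonempty Borel set $\mathcal C_*\subseteq\mathcal C_0$, such that:*

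1. *$B_j$ is convex and $\frac12$-smooth. On $\mathcal C_j$, both $\|(z,x)\|$ and $\|\nabla C_j\|$ are at most $C_P\sqrt n$, and for $k\ne j$,*
$$C_j-C_k\ge\tfrac27|h_j-h_k|^2+2\|\nabla B_j-\nabla B_k\|^2+n/P^2.$$
2. *Let $p_{t+1}=\nabla C_t(p_t)+\nu_{t+1}$ with $p_0\in\mathcal C_*$. With probability at least $1-e^{-c_Pn}$, we have $p_t\in\mathcal C_t$ for $1\le t\le P$ and $p_P\in\mathcal C_*$.*

*Proof.* **One coordinate.** Let $\omega=2\pi/P$, $\varphi(x)=x^2/2$ and $\psi(x)=1-\cos x-e^{-1/2}x^2/2$. For $0<\tau\le1/20$, put

$$b_j=\tau\big[(5+\sin j\omega)\varphi+(1+\cos j\omega)\psi\big].$$

Since $|\psi''|\le2$, we have $0\le b_j''\le10\tau\le\frac12$. Also $b_j'(0)=0$. The recursion $x_{t+1}=b_t'(x_t)+\nu_{t+1}$ is thus a contraction. Started at time $-\infty$, it has a solution whose law is $P$-periodic, which we call the steady state. It satisfies $|x_t|\le\sum_{i\ge0}2^{-i}|\nu_{t-i}|$. So $x_t$ is sub-Gaussian with an absolute constant, and $\mathbb Ex_t^2\le4$.

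Let $y_t=b_t'(x_t)$. Uniformly in $P$, we have $\|y_t\|_{L^4}=O(\tau)$ and $\|y_t-b_t'(\nu_t)\|_{L^2}=O(\tau^2)$. Gaussian integration by parts gives $\mathbb E\nu\psi'(\nu)=\mathbb E\psi''(\nu)=0$. With $v=\mathbb E\psi'(\nu)^2>0$, it follows that

$$\mathbb E\varphi(x_{t+1})=\tfrac12+\tfrac12\mathbb Ey_t^2=\tfrac12+\tfrac{\tau^2}2\big[(5+\sin t\omega)^2+v(1+\cos t\omega)^2\big]+O(\tau^3),$$

$$\mathbb E\psi(x_{t+1})=1-e^{-1/2}\,\mathbb E\big[\cos y_t+\tfrac12y_t^2+\tfrac12\big]=1-\tfrac32e^{-1/2}+O(\tau^4).$$

Define $\hat m=\frac\tau P\sum_{j=0}^{P-1}e^{-\mathrm ij\omega}\,\mathbb E(\psi+\mathrm i\varphi)(x_j)$. Then $|\hat m|\le1$. For $P\ge4$, only first harmonics contribute, so

$$\operatorname{Im}\hat m=\tfrac{\tau^3}2(v\cos\omega-5\sin\omega)+O(\tau^4).$$

Fix an absolute $\tau$ so small that $\operatorname{Im}\hat m\ge v\tau^3/4$ for all large $P$.

**The potentials.** Let

$$K^2=\frac{n\operatorname{Im}\hat m}{\sin\omega},\qquad h_j=Ke^{\mathrm ij\omega},\qquad B_j(x)=\sum_{l=1}^nb_{j+l}(x_l).$$

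For $P\ge P_0$ we have $K^2\ge900n$. By the choice of $K$, the number $V_0=K^2e^{-\mathrm i\omega}+n\hat m$ is real, and $V_0\ge0.9K^2$. Up to a term independent of $j$, we have $C_j=\operatorname{Re}(e^{-\mathrm ij\omega}V)$, where

$$V(z,x)=Kz+\tau\sum_{l=1}^ne^{-\mathrm il\omega}(\psi+\mathrm i\varphi)(x_l).$$

Set

$$\mathcal C_j=\big\{|z|\le2K,\ \|x\|\le3\sqrt n,\ |V-e^{\mathrm ij\omega}V_0|\le K^2/(10P)\big\}.$$

For $k\ne j$, let $w=|e^{\mathrm ij\omega}-e^{\mathrm ik\omega}|\ge4/P$. On $\mathcal C_j$,

$$C_j-C_k\ge\tfrac12V_0w^2-wK^2/(10P)\ge0.425K^2w^2.$$

Moreover, $|h_j-h_k|^2=K^2w^2$ and $2\|\nabla B_j-\nabla B_k\|^2\le2w^2\|x\|^2\le0.02K^2w^2$. The remaining margin is at least $0.1K^2w^2\ge n/P^2$. This proves part 1.

**Persistence.** Let $\tilde x_t$ have independent steady-state coordinates, with coordinate $l$ at phase $t+l$. Since $P$ divides $n$,

$$\mathbb EV(h_{t-1},\tilde x_t)=e^{\mathrm it\omega}V_0 .$$

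By Bernstein's inequality, for each $t$ the following hold except with probability exponentially small in $n$:

$$|V(h_{t-1},\tilde x_t)-e^{\mathrm it\omega}V_0|\le\frac{K^2}{30P},\qquad\|\tilde x_0\|^2,\|\tilde x_t\|^2\le5n.$$

In particular, $\mathcal C_0$ is nonempty.

Start $p_t=(z_t,x_t)$ anywhere in $\mathcal C_0$, and drive $x_t$ and $\tilde x_t$ by the same noise. For $t\ge P$, the event above and contraction give $\|x_t-\tilde x_t\|\le6\cdot2^{-P}\sqrt n$. Hence $\|x_t\|\le3\sqrt n$. On that ball $V$ is $\sqrt n$-Lipschitz in $x$, so replacing $\tilde x_t$ by $x_t$ changes $V$ by at most $K^2/(30P)$. Finally, $z_t-h_{t-1}$ is a standard Gaussian, and its modulus exceeds $K/(30P)$ with exponentially small probability. Thus, for every $t\ge P$,

$$\mathbb P(p_t\notin\mathcal C_t)\le\epsilon_n:=e^{-c_P'n}.$$

Let $\mathcal C_*$ consist of those points of $\mathcal C_0$ from which $p_t\in\mathcal C_t$ for all $1\le t\le P$ with probability at least $1-\sqrt{\epsilon_n}$. Markov's inequality, applied to the times $P+1,\dots,2P$, gives $\mathbb P(p_P\notin\mathcal C_*)\le\epsilon_n+P\sqrt{\epsilon_n}$ from every start in $\mathcal C_0$. So $\mathcal C_*$ is nonempty, and part 2 follows. ∎

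**Lemma A.5 (Recorder).** *Fix $\varepsilon\in(0,1)$. There are an integer $P$ and a constant $C$, depending only on $\kappa$ and $\varepsilon$, with the following property. For each integer $L\ge C$ there are a dimension $D_0\le C\ln L$, a function $H$ on $\mathbb R^{D_0}$, a unit vector $e$, a Borel set $\mathcal S$, functions $\mathrm{read}_t$ and a number $\beta\ge1/(C\sqrt{\ln L})$ such that:*

1. *$\|\nabla H\|\le\sqrt{D_0}/2$, and $f_\lambda$ satisfies (A2) in normalized units for all $\lambda\ge0$.*
2. *Run PGD on $f_\lambda$, with $\lambda\in[0,1]$, from any $\theta_0\in\mathcal S$. There are random variables $s_1,s_2,\dots$ satisfying*
$$s_i=(1-1/L)s_{i-1}+\beta(X_i+Y_i),\qquad i\ge2.\tag{4}$$
*Here all $X_i,Y_i$ are independent, $X_i\sim\mathcal N(\lambda P_1,P_2)$ with $P_1,P_2\in[(1-\varepsilon)P,P]$, $\mathbb EY_i=0$ and $\mathbb EY_i^2\le\varepsilon P$. With probability at least $1-1/L$, for all $P\le t\le PL^2$ and $i=\lfloor t/P\rfloor$,*
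$$|s_i|\le L,\qquad\theta_{iP}\in\mathcal S,\qquad|\mathrm{read}_t(\theta_t)-s_i|\le1.$$
3. *Some $\theta^\circ\in\mathcal S$ has $f_\lambda(\theta^\circ)-\min f_\lambda\le\max\{D_0,\lambda^2\}$ for all $\lambda\ge0$. If $\theta_0=\theta^\circ$, then $|s_1|\le1$ on the event in part 2.*

*Proof.* **A long curve.** Let $m=\lceil1000\ln L\rceil$. Random sign vectors and Hoeffding's inequality give unit vectors $v_j\in\mathbb R^{m-2}$, for $|j|\le4L+1$, whose pairwise inner products are at most $\frac18$ in absolute value. Fix a smooth $\psi_0\ge0$ supported in $[-1,1]$ with $\sum_j\psi_0(s-j)=1$. For $|s|\le4L$, set

$$\Gamma(s)=\Big(e^{\mathrm is},\ \sum_j\psi_0(s-j)v_j\Big)\in\mathbb C\times\mathbb R^{m-2}.$$

Then $\|\Gamma\|\le\sqrt2$. If $|s-s'|\ge2$, the two sums use disjoint indices, and $\|\Gamma(s)-\Gamma(s')\|^2\ge2\cdot\frac7{16}-\frac28=\frac58$.

Let $\mathcal U$ be the open set of points $a$ with $\|a-\Gamma(s)\|<\frac14$ for some $|s|<3L$. On $\mathcal U$ define

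$$\hat s(a)=s+\operatorname{Arg}(e^{-\mathrm is}a^{\mathbb C}),$$

where $a^{\mathbb C}$ is the first component of $a$. Two choices of $s$ give values that are congruent modulo $2\pi$ and differ by less than $3$, so $\hat s$ is well defined. The first two derivatives of $\Gamma$ and $\hat s$ have operator norms bounded by absolute constants.

Fix a smooth cutoff $\chi_0$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $(u,a,b)\in\mathbb R\times\mathcal U\times\mathbb R^m$, with $\hat s=\hat s(a)$, put

$$W=\chi_0\big(100\|a-\Gamma(\hat s)\|^2\big)\,\chi_0\Big(\frac{\hat s^2}{2L^2}\Big)\,\chi_0(u^2+\|b\|^2)\,\big\langle b,\Gamma\big((1-1/L)\hat s+u\big)\big\rangle .$$

Its support is a compact subset of this open domain. Extended by zero, $W$ is smooth and vanishes near the origin, and $\|\nabla^2W\|\le C_0$ for an absolute $C_0$.

**A periodic program.** Choose $k\ge1$ with $A:=(3/2)^k\ge\max\{4C_0,7/\sqrt\varepsilon\}$. Then choose $P\ge\max\{P_0,(2k+40)/\varepsilon\}$. Finally let $\varrho=K_0\sqrt m$, with $K_0$ large in terms of $A$ and $P$. At phase $j$, replace $(u,a,b)$ by $\nabla Q_j(u,a,b)$, then add $\lambda$ to $u$ and standard Gaussian noise to all coordinates. The potentials, in order, are as follows.

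| Stage | Steps | $Q_j$ |
|---|---|---|
| Grow | $k$ | $\frac34\lVert b\rVert^2$ |
| Copy | $1$ | $\frac14\lVert a+b\rVert^2$ |
| Sum | $P-2k-2$ | $\frac12u^2+\frac12\lVert a\rVert^2$ |
| Amplify | $k$ | $\frac34u^2+\frac12\lVert a\rVert^2$ |
| Write | $1$ | $\frac12\lVert(u,a,b)\rVert^2+\frac2A\varrho^2W((u,a,b)/\varrho)$ |

Each $Q_j$ is convex and $\frac32$-smooth, and it vanishes at the origin together with its gradient. Start in

$$\mathcal M=\big\{\|(u,a,b)\|\le4\varrho,\ \ \|b-\tfrac2A\varrho\Gamma(s_0)\|\le4\sqrt m\ \text{ for some }|s_0|\le L\big\}.$$

Call a step *good* if the noise added to each of $u,a,b$ has norm at most $2\sqrt m$. Suppose that all steps are good and that period $i$ starts in $\mathcal M$ with parameter $s_{i-1}$. All stages before Write are linear, and the first of them erases $u$ and $a$. Just before Write we therefore have

$$u=AX_i,\qquad a=\varrho\Gamma(s_{i-1})+\zeta_i,\qquad\|b\|\le2\sqrt m,$$

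where $|X_i|$ and $\|\zeta_i\|$ are at most $C(A,P)\sqrt m$. For large $K_0$, all cutoffs in $W$ equal $1$ near the rescaled point. Write then adds $\frac2A\varrho\Gamma(s_i)$ and one noise vector to $b$, where $\beta=A/\varrho$ and

$$s_i=(1-1/L)(s_{i-1}+\vartheta_i)+\beta X_i,\qquad\vartheta_i=\operatorname{Arg}\big(1+e^{-\mathrm is_{i-1}}\zeta_i^{\mathbb C}/\varrho\big).\tag{5}$$

For large $K_0$ we also have $|\vartheta_i|+\beta|X_i|\le1$, so $|s_i|\le L$. The state stays in the ball of radius $4\varrho$ and ends the period in $\mathcal M$. At every phase before Write is applied, a known multiple of $a$ or $b$ lies within $\frac14$ of $\Gamma(s_{i-1})$. Applying $\hat s$ to that multiple defines $\mathrm{read}_t$, which we set to zero where $\hat s$ is undefined.

**The law of the increments.** The variables $X_i$ and $\zeta_i$ are affine functions of the noise. Use these functions and (5) to define $s_i$ for all outcomes, good or not.

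The variable $X_i$ is a weighted sum of the inputs $\lambda+\nu$ to $u$. It has $P-2k-1$ weights equal to $1$, followed by the weights $(2/3)^j$ for $1\le j\le k$. This gives its stated law.

For $i\ge2$, $\zeta_i$ uses noise added to $a$ and $b$ in period $i$, and the last two noise vectors added to $b$ in period $i-1$. None of these enters $s_{i-1}$, any $X_j$, or another $\zeta_j$. The variance of each coordinate of $b$ after Grow is at most $2.8A^2$. Hence $\zeta_i\sim\mathcal N(0,v'I)$ with $v'\le A^2+P$. By rotation invariance, the $\vartheta_i$ for $i\ge2$ are independent, symmetric and independent of the $X_j$. Put $Y_i=(1-1/L)\vartheta_i/\beta$. Since $|\operatorname{Arg}(1+z)|\le\pi|z|$,

$$\mathbb EY_i^2\le2\pi^2(1+P/A^2)\le\varepsilon P.$$

**Removing the dependence on time.** Take the clock of Lemma A.4 with $n=O(\ln L)$ large enough that $n\ge300P^2\varrho^2$ and $c_Pn\ge4\ln L$. On the ball $\mathcal B$ of radius $4\varrho$, we have $0\le Q_j\le12\varrho^2$ and $\|\nabla Q_j\|\le6\varrho$. So $H_j=C_j+Q_j$ satisfies (3) on $S_j=\mathcal C_j\times\mathcal B$.

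Choose $\Lambda=O(\sqrt n)$, at least $\sqrt n$, bounding both the points of $S_j$ and $\nabla H_j$ there. Lemma A.3 gives $H_*$. Apply Lemma A.2 with $e$ the direction of $u$ and $r=\lceil C(\kappa)\Lambda\rceil$. The total dimension satisfies $4r^2\le D_0=O(\ln L)$, which gives part 1.

Let $\mathcal S=\mathcal C_*\times\mathcal M\times\{\|y\|\ge r\}$. As long as $w_t\in S_t$ and $\|y_t\|\ge r$, PGD updates $w_t$ exactly as the clock and the program prescribe. By Lemma A.4 and (F1), the probability of any failure in $L^2$ periods is at most

$$L^2\big(e^{-c_Pn}+3Pe^{-m/2}+Pe^{-r^2}\big)\le1/L.$$

This proves part 2. For part 3, choose $\theta^\circ\in\mathcal S$ with $s_0=0$ and $\|y\|=r$. Its gap is at most $\frac12(r^2+(2\Lambda+\lambda)^2)\le\max\{D_0,\lambda^2\}$. ∎

**Lemma A.6 (Quadratics).** *Every admissible schedule has worst-case $\mathrm{EER}/\Delta\ge\kappa\alpha/(1+2\kappa\alpha)$. If it is uniform, then $\sigma^2\ge1/R$ and its worst-case $\mathrm{EER}/\Delta$ is at least $\gamma^{2T}/2+\alpha R\sigma^2/\kappa$.*

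*Proof.* Take $f(\theta;x)=\frac\mu2\|\theta\|^2-Gx\langle e,\theta\rangle$, with $x\in\{0,1\}$ and $\theta_0=0$. Let $\bar x$ be the sample mean. The output is Gaussian with mean $(1-\gamma^T)G\bar xe/\mu$ and covariance $vI$, where

$$v=\Big(\frac G{MN}\Big)^2\sum_t\gamma^{2(T-t)}\sigma_t^2.$$

Privacy forces $v\ge(1-\gamma^T)^2G^2/(\mu^2N^2R)$. For $\bar x=1$,

$$\frac{\mathrm{EER}}\Delta=\frac{\gamma^{2T}}2+\frac{\mu^2Dv}{2G^2}\ge\frac{\gamma^{2T}}2+(1-\gamma^T)^2\kappa\alpha\ge\frac{\kappa\alpha}{1+2\kappa\alpha}.$$

For uniform noise, use $(\sum_{i<T}\gamma^i)^2\ge\sum_{i<T}\gamma^{2i}$ and $v\ge(\sigma G/(MN))^2$. ∎

**Lemma A.7 (Noise floor).** *There is an absolute $c_0>0$ such that, if $D\ge1/c_0$, $T\le e^{c_0D}$ and $D\sigma^2\le N^2$, an admissible uniform schedule has worst-case $\mathrm{EER}/\Delta\ge c_0\kappa\alpha R\sigma^2$.*

*Proof.* Let $\varepsilon$ be a small absolute constant. For $\kappa\le\varepsilon^{-2}$, use Lemma A.6. Otherwise work in normalized units, with $\theta=(u,y)$, $r=\sqrt{D-1}$ and $u_0=\varepsilon\kappa r$. Take a smooth cutoff $\chi_1$ that equals $1$ on

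$$\mathcal K=\{|u-u_0|\le r,\ r/2\le\|y\|\le2r\},$$

is supported in $\{|u-u_0|\le2r,\ r/4\le\|y\|\le3r\}$, and has first and second derivatives $O(1/r)$ and $O(1/r^2)$. Use the data-independent loss

$$f=\frac{u^2}\kappa+\frac{\|y\|^2}4+\chi_1\cdot\Big(\frac\varepsilon2(u-u_0)^2-\frac{u^2-u_0^2}\kappa\Big).$$

The last term has value $O(\varepsilon r^2)$, gradient $O(\varepsilon r)$ and Hessian $O(\varepsilon)$. On the support of $\chi_1$ we thus have $0<f\le5\varepsilon^2\kappa r^2$ and $\|\nabla f\|\ge r/10$. Elsewhere $f$ is a quadratic with least curvature $2/\kappa$. So (A2) holds. Starting from $u=u_0$ and $\|y\|=r$, (A3) holds as well.

Inside $\mathcal K$ the updates are $u-u_0\mapsto(1-\varepsilon)(u-u_0)+\nu$ and $y\mapsto y/2+\nu'$. At any given time, this Gaussian process is outside $\mathcal K$ with probability $e^{-\Omega(D)}$. Hence $\theta_T\in\mathcal K$ with probability at least $\frac12$. On $\mathcal K$ we have $f\ge\varepsilon^2\kappa r^2$. Dividing by $\Delta=\kappa N^2/\sigma^2$ gives the claim. ∎

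## B Proofs

### B.1 The separating loss

*Proof of Theorem 4.1.* **Membership in $\mathcal P$.** The function $Z$ is smooth away from the origin, homogeneous of degree two, and supported in $\{|u|\le\varepsilon\|y\|\}$. Differentiation gives

$$\partial_uZ=(1-1/\ell)\big(\chi+\tfrac\varepsilon2\chi'\big)u,\qquad\nabla_yZ=-(1-1/\ell)\frac{\varepsilon\chi'u^2}{2\|y\|^2}\,y.$$

So $\|\nabla Z\|=O(\varepsilon)\|y\|$, and $\nabla^2Z$ is within $O(\varepsilon)$ in operator norm of $\operatorname{diag}((1-1/\ell)\chi,0,\dots,0)$. Put $\bar\mu=\sqrt{M\mu}$. For small $\varepsilon$, Lemma A.1 gives (A2) and (A3), with minimizer $\theta^*=(G\bar x/\bar\mu,0)$ and

$$f_d-\min f_d\ge\tfrac{\bar\mu}4\|\theta-\theta^*\|^2.\tag{6}$$

**The recursion.** Let $h=\eta\bar\mu\le\kappa^{-1/2}$ and measure $\theta$ in units of $\eta\sigma G/N$. With $\lambda=N\bar x/\sigma$,

$$u_{t+1}=(1-hp_t)u_t+\lambda+\nu_{t+1},\qquad y_{t+1}=(1-hq_t)y_t+\nu'_{t+1}.$$

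Here $p_t\in[1/\ell,\min\{2,\sqrt\kappa\}]$ and $q_t\in[\frac12,1]$ are functions of $\theta_t$. Moreover, $p_t=1/\ell$ when $|u_t|\le c_1\|y_t\|$, where $c_1=e^{-2/\varepsilon}$.

Put $n_t=\sum_{i<t}(1-h/\ell)^i$ and $v_t=\sum_{i<t}(1-h)^{2i}$. Then

$$\tfrac12\min\{t,\ell/h\}\le n_t\le\min\{t,\ell/h\},\qquad v_t\ge\tfrac14\min\{t,1/h\}\ge\frac{n_t}{4\ell}.$$

By (F1) and induction, $\|y_t\|^2$ stochastically dominates $v_t$ times a chi-square variable with $D-1$ degrees of freedom. Also

$$\|u_{t+1}\|_{L^2}^2\le\big((1-h/\ell)\|u_t\|_{L^2}+\lambda\big)^2+1,$$

so induction gives $\|u_t\|_{L^2}\le\lambda n_t+\sqrt{n_t}$.

**Privacy forces $\sigma^2>n_T/(4e^R)$.** Suppose otherwise. Changing one sample of the all-zero dataset can then produce $\lambda=\sqrt{4e^R/n_T}$. For this dataset, $\mathbb Eu_t^2\le Cn_t$. For $1\le t\le T$, split according to whether $\|y_t\|\ge\frac12\sqrt{v_t(D-1)}$ to get

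$$\mathbb E\big[|u_t|;\,|u_t|>c_1\|y_t\|\big]\le\frac{2\,\mathbb Eu_t^2}{c_1\sqrt{v_t(D-1)}}+\|u_t\|_{L^2}\,e^{-(D-1)/8}\le C\sqrt{\frac{n_T\ell}D}.$$

Since $hn_T\le\ell$ and $D\ge C\ell^3$, the right side times $2h$ is at most $\lambda/2$. Therefore

$$\mathbb Eu_{t+1}\ge(1-h/\ell)\,\mathbb Eu_t+\lambda/2,$$

and $\mathbb Eu_T\ge\lambda n_T/2$. On the all-zero dataset, $\mathbb Eu_T=0$ by symmetry and $\mathbb Eu_T^2\le n_T$. By Cauchy-Schwarz, the $\chi^2$-divergence between the outputs is at least $\lambda^2n_T/4=e^R$. This contradicts (F2).

**Utility.** Since $h\le\kappa^{-1/2}<1$, there is $c_2=c_2(\kappa)\le1$ such that $hT\le c_2\ell$ implies $(1-h)^{2T}\ge\sqrt\alpha$.

If $hT>c_2\ell$, then $\sigma^2\ge c\ell/h$ and $v_T\ge1/(4h)$. Returning to the original units, (6) gives

$$\mathrm{EER}\ge\frac{h^2\sigma^2G^2}{4\bar\mu N^2}(D-1)v_T\ge c\,\alpha\ell\Delta.$$

If $hT\le c_2\ell$, use the all-one dataset and write $\theta^*=(u^*,0)$. We have

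$$u_{t+1}-u^*=(1-h)(u_t-u^*)+h\,\partial_uZ(\theta_t)+\nu_{t+1},\qquad|\partial_uZ|\le\|y\|.$$

Also $\mathbb E\|y_t\|^2\le(D-1)\min\{T,2/h\}\le8\,\mathbb E\|y_T\|^2$ for all $t\le T$. Hence

$$(1-h)^Tu^*\le|\mathbb Eu_T-u^*|+\max_{t\le T}\mathbb E\|y_t\|\le4\big(\mathbb E\|\theta_T-\theta^*\|^2\big)^{1/2}.$$

Now (6) gives $\mathrm{EER}\ge c\sqrt\alpha\,\Delta\ge c\,\alpha\ell\Delta$. ∎

### B.2 Lower bounds on the noise

Work in normalized units. Given the objects of Lemma A.5, with $D_0\le D\le N^2/\sigma^2$, and a number $\delta\le\min\{1,1/\sigma\}$, define

$$f(\theta;x)=f_0(\theta)-N\delta x\langle e,\theta\rangle,\qquad x\in\{0,1\},\qquad\theta_0=\theta^\circ.\tag{7}$$

Give the remaining $D-D_0$ coordinates the loss $\frac12\|\cdot\|^2$, start them at zero, and ignore them below. Every empirical loss is $f_\lambda$ with $0\le\lambda\le N/\sigma$, so the problem lies in $\mathcal P$. The all-zero dataset $d$ has $\lambda=0$, and an adjacent dataset $d'$ has $\lambda=\delta$.

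*Proof of Theorem 4.2.* Take $L=T^2$, $\delta=\sqrt{R/T}$ and $S=\mathrm{read}_T(\theta_T)/(\beta\sqrt T)$. Let $I=\lfloor T/P\rfloor$. By (4), with probability at least $1-1/L$,

$$\Big|S-\frac1{\sqrt T}\sum_{i=2}^I(1-1/L)^{I-i}(X_i+Y_i)\Big|\le\frac2{\beta\sqrt T}=O\Big(\sqrt{\frac{\ln T}T}\Big).$$

All weights lie in $[1-1/T,1]$. The $Y_i$ contribute a term with second moment at most $\varepsilon$. For large $T$, the $X_i$ contribute a Gaussian with variance $1-O(\varepsilon)$. Its mean is $0$ on $d$ and $(1-O(\varepsilon))\sqrt R$ on $d'$. Choosing $\varepsilon$ small and then $T$ large proves part 1.

For part 2, suppose $\sigma^2<T/R'$, where $R'=R/(1-\epsilon)$. The two Gaussians in part 1, applied with $R'$, have KL divergence $R'/2>R/2$. KL divergence is jointly lower semicontinuous under weak convergence. So part 1 with a sufficiently small error makes the divergence between the two laws of $S$ exceed $R/2$. By data processing and (F2), the schedule is not admissible. ∎

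*Proof of Theorem 4.3.* If $T$ or $D$ is below a large constant, use $\sigma^2\ge1/R$ from Lemma A.6. Otherwise, if $T\le e^{D/C}$, use Theorem 4.2. In the remaining case, apply Lemma A.5 with $\varepsilon=\frac12$ and $L=\lfloor e^{cD}\rfloor$. Let $C_1=C_1(\kappa)\ge1$ satisfy $\Phi(-\sqrt{D_0})\ge L^{-C_1}$. For small $c$ we have $D_0\le D$ and $T\ge L^{C_1+1}$. We show that $\sigma^2\le\sqrt L$ is impossible. Suppose it holds, and take $\delta=L^{-1/4}$ in (7).

**A test inside $\mathcal S$.** Run $L^2$ periods from any point of $\mathcal S$. On the event of Lemma A.5, the initial term in (4) contributes at most $1$ to $s_{L^2}$. The remaining sum has variance at most $2\beta^2PL$. Its mean is $0$ for $\lambda=0$ and at least $\beta PL^{3/4}/4$ for $\lambda=\delta$. Define

$$E_\delta=\{\theta\in\mathcal S:\mathrm{read}_{PL^2}(\theta)>\beta PL^{3/4}/8\},\qquad E_0=\mathcal S\setminus E_\delta.$$

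By Chebyshev's inequality, the chain with parameter $\lambda\in\{0,\delta\}$ ends in $E_\lambda$ with probability at least $1-L^{-1/3}$.

**Stationarity.** For fixed $\lambda$, the one-step transition laws are unit Gaussians whose means are within $\sqrt{D_0}$ of each other. Their pairwise total variation distances are thus at most $1-L^{-C_1}$. So the chain has a unique stationary law $\pi_\lambda$, and the law of $\theta_T$ is within $e^{-L}$ of it.

The chain returns to $\mathcal S$ after $P$ steps with probability above $\frac12$, so some one-step law gives $\mathcal S$ mass at least $\frac12$. By the Neyman-Pearson lemma, every one-step law then gives it mass at least $\Phi(-\sqrt{D_0})$. Stationarity now yields

$$\pi_\lambda(\mathcal S)\ge L^{-C_1},\qquad\pi_\lambda(E_\lambda)\ge(1-L^{-1/3})\,\pi_\lambda(\mathcal S).$$

Suppose $\pi_\delta(\mathcal S)\ge\pi_0(\mathcal S)$. The other case is symmetric, with $E_0$ in place of $E_\delta$. Then

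$$\pi_0(E_\delta)\le L^{-1/3}\pi_0(\mathcal S)\le2L^{-1/3}\pi_\delta(E_\delta).$$

So the event $\theta_T\in E_\delta$ has probability $p\ge L^{-C_1}/3$ on $d'$ and probability at most $3L^{-1/3}p$ on $d$. By (F2), the Rényi divergence of order $a=1+6C_1$ is at least $\frac16\ln L-O(1)$. For large $L$ this exceeds $aR/2$, a contradiction. ∎

### B.3 Time-uniform privacy

*Proof of Theorem 4.4.* Work in normalized units. Constants in this proof depend only on $\kappa$. Fix adjacent datasets $d,d'$, and translate so that $f=f_d$ has minimum $0$ at the origin. The field $g=\sigma(\nabla f_d-\nabla f_{d'})$ satisfies $\|g\|\le1$. For $z\in[0,1]$, consider the chain

$$\theta_t=\Psi(\theta_{t-1})+\nu_t,\qquad\Psi(\theta)=\theta-\nabla f(\theta)+zg(\theta)/\sigma .$$

Fix an event $E$ determined by $\theta_T$, and let $p=p(z)$ be its probability. The output laws are mutually absolutely continuous, so we may assume $0<p<1$ for all $z$. Differentiating the path density gives

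$$p'(z)=\frac1\sigma\sum_{t=1}^T\mathbb E[Z_t1_E],\qquad Z_t=\langle g(\theta_{t-1}),\nu_t\rangle.\tag{8}$$

Let $V=\sqrt{2f}$ and $q=\sqrt\gamma$. Smoothness gives $\|\nabla f\|^2\le2f$, so $V$ is $1$-Lipschitz. By (F4), $\|\theta\|\le\sqrt\kappa\,V(\theta)$. The PL descent inequality and $\sigma\ge1$ give $V(\Psi(\theta))\le qV(\theta)+1$. Put $t_0=\lfloor T/2\rfloor$. Since $V(\theta_0)^2\le2\kappa N^2$, the assumption on $T$ gives $q^{t_0}V(\theta_0)\le1$. Therefore, on every path,

$$V(\theta_t)\le1+\sum_{i\le t}q^{t-i}(1+\|\nu_i\|)\qquad(t\ge t_0).\tag{9}$$

**Early steps.** We use the weighted coupling of Hairer and Mattingly [15]. Let $B=1+\sqrt D$, and for two states write $S=V(\theta)+V(\theta')$. If $S\le4B/(1-q)$, the next means are within $C\sqrt D$ of each other. A maximal coupling then makes the next states equal with probability at least $p_0=e^{-CD}$. Define

$$\mathrm{dist}(\theta,\theta')=1_{\theta\ne\theta'}(1+wS),\qquad w=p_0/(4B).$$

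For distinct states, the expected distance after one maximally coupled step is at most $1-p_0/2+qwS$ when $S\le4B/(1-q)$. Otherwise it is at most $1+\frac{1+q}2wS$, and $wS\ge p_0$. In both cases the distance contracts by the factor $1-b$, where $b=(1-q)p_0/4$.

Let $t'=\max\{t,t_0\}$ and $\phi(\theta)=\mathbb P(E\mid\theta_{t'}=\theta)$. By (9), two independent copies of $\theta_{t'}$ have expected distance at most $C$. Hence $\operatorname{Var}\phi(\theta_{t'})\le C(1-b)^{T-t'}$. We have $\mathbb EZ_t=0$, $\mathbb EZ_t^2\le1$ and $T-t'\ge(T-t)/2$. Cauchy-Schwarz gives

$$|\mathbb E[Z_t1_E]|=|\mathbb E[Z_t(\phi(\theta_{t'})-p)]|\le Ce^{-b(T-t)/4}.\tag{10}$$

**Recent steps.** Assume $p\le\frac12$, and let $\mathbb Q=\mathbb P(\cdot\mid E)$. Let $k_t$ be the $\mathbb Q$-expected KL divergence from $\mathcal N(0,I)$ of the $\mathbb Q$-law of $\nu_t$ given the past. Put $K_t=k_1+\dots+k_t$.

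The density of $\mathbb Q$ on the history up to time $t$ depends only on $\theta_t$. By the chain rule, $K_t$ is therefore the KL divergence between the $\mathbb Q$-law and the $\mathbb P$-law of $\theta_t$. In particular, $K_T=\ln(1/p)$. The variational formula for KL divergence gives

$$|\mathbb E[Z_t1_E]|=p\,|\mathbb E_{\mathbb Q}Z_t|\le p\sqrt{2k_t},\qquad\mathbb E_{\mathbb Q}\|\nu_t\|^2\le4k_t+2D.\tag{11}$$

For $t>t_0$, draw $\theta_{t-1}$ under $\mathbb Q$ and an independent $\theta'_{t-1}$ under $\mathbb P$. Joint convexity of KL divergence, followed by (9) and (11), gives

$$K_t\le k_t+\tfrac12\mathbb E_{\mathbb Q}\|\nu_t\|^2+\mathbb E\|\Psi(\theta_{t-1})-\Psi(\theta'_{t-1})\|^2\le C_1\Big(D+\sum_{i\le t}q^{t-i}k_i\Big).$$

Suppose some $t>t_0$ has $K_t>2C_1D$, and let $t_*$ be the first such index. For $t\ge t_*$ we then have $K_t\le2C_1\sum_{i\le t}q^{t-i}k_i$. Summing gives

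$$\Sigma_t:=\sum_{i=t_*}^tK_i\le C_2K_t,\qquad C_2=\frac{2C_1}{1-q}.$$

Thus $\Sigma_{t-1}\le(1-1/C_2)\Sigma_t$, and so $K_t\le C_2(1-1/C_2)^{T-t}\ln(1/p)$ for $t\ge t_*$. For $t\le t_0$, use $K_t\le K_{t_0+1}$. In all cases,

$$K_t\le\max\big\{2C_1D,\ Ce^{-c(T-t)}\ln(1/p)\big\}.$$

The indices with $K_t\le2C_1D$ have $\sum k_t\le2C_1D$. The other indices have $\sum\sqrt{k_t}\le C\sqrt{\ln(1/p)}$. Hence, for every $n$,

$$\sum_{t>T-n}\sqrt{k_t}\le\sqrt{2C_1Dn}+C\sqrt{\ln(1/p)}.\tag{12}$$

**Conclusion.** By (10), there is $n\le e^{CD}\ln(1/p)$ such that the terms $|\mathbb E[Z_t1_E]|$ with $t\le T-n$ sum to at most $p$. Combining (8), (11) and (12),

$$|p'(z)|\le\frac{e^{CD}}\sigma\,p\sqrt{\ln(1/p)}\qquad(p\le\tfrac12).$$

For $p>\frac12$, apply this to the complement of $E$. Since $\Phi'(\Phi^{-1}(p))\ge c\,p\sqrt{\ln(1/p)}$ on $(0,\frac12]$, we obtain $|\frac d{dz}\Phi^{-1}(p(z))|\le e^{CD}/\sigma$. Integrate over $z$ and apply (F3). ∎

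### B.4 Optimal utility

*Proof of Theorem 4.5.* The bounds on $\mathcal E_{\rm dyn}$ follow from Section 3 and Lemma A.6. Write $\ell=\ln(1/\alpha)$.

**Upper bounds.** For uniform noise, (1) is at most $\gamma^T+\kappa\alpha R\sigma^2$. Taking $T=\lceil\kappa\ell\rceil$ and $\sigma^2=T/R$ gives $\mathcal E_{\rm uni}\le3\kappa^2\alpha\ell$. By Theorem 4.4, the choice $\sigma^2=\max\{1,2e^{CD}/R\}$ is admissible for all large $T$. Letting $T\to\infty$ gives $\mathcal E_{\rm uni}\le C\alpha e^{CD}$.

**Lower bounds.** Take an admissible uniform schedule, and let $T_*=\frac{\kappa-1}4\ln\frac1{4\alpha}$. If $D\sigma^2>N^2$, Lemma A.6 gives normalized risk at least $1/(2\kappa^2)$. If $T<T_*$, it gives at least $\sqrt\alpha$, because $\ln(1/\gamma)\le1/(\kappa-1)$. For small $\alpha$, both values exceed $\kappa^2\alpha\ell$.

We may therefore assume $D\sigma^2\le N^2$ and $T\ge T_*$. Theorem 4.3 and Lemma A.6 give normalized risk at least

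$$\alpha R\sigma^2/\kappa\ge c\,\alpha\min\{T,e^{cD}\}\ge c\,\alpha\min\{\ell,e^{cD}\}.\tag{13}$$

Finally, let $\kappa\ge2$ and $D\ge C\ln\ell$. If $T>\ell^2$, the middle expression in (13) is at least $c\,\alpha\ell^2$, which exceeds $\kappa^2\alpha\ell$ for small $\alpha$. If $T\le\ell^2$, then Theorem 4.2 and Lemma A.7 both apply. They give $\sigma^2\ge T_*/(2R)$ and normalized risk at least $c_0\kappa\alpha T_*/2\ge c_0\kappa^2\alpha\ell/32$. ∎
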